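# Internal validity under sample selection when edge directions are unknown: A complete criterion, a max–min formula, and examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sampling can bias a treatment effect even for the units that were sampled. Rohde and Hazlett (2022) give a graphical criterion under which covariate adjustment removes this bias. Their result requires the direction of every edge, and they leave open a criterion for graphs in which some directions are unknown. We supply one that is necessary and sufficient, runs in linear time, and covers total and controlled direct effects with selection in any position. We then show that a covariate set that works under every choice of directions is not needed for identification. Each set may fail under some choice, while the effect still equals a max–min of adjusted contrasts. A single graph distance detects this case. Under four stated conditions it decides exactly whether the effect is identified from the selected data by any method. Two hardness results mark the limits of these criteria.

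## 1 Introduction

An estimate is internally valid when it recovers the causal effect for the units under study. Sample selection can prevent this even in a randomized experiment. Rohde and Hazlett (2022) analyze the threat with their internal selection adjustment criterion (ISAC). Their main theorem says that a covariate set satisfying ISAC makes treatment ignorable in the selected sample. Adjustment then identifies the total effect or, when selection involves a mediator, a controlled direct effect.

To use that theorem, an investigator must orient every edge. She may be sure that schooling and skill are directly related without knowing which causes which. Rohde and Hazlett advise drawing all orientations and looking for a set that works in each, and they leave a formal criterion to future work (their Appendix B.8 and footnote 43). Can such a set be found without visiting exponentially many graphs? If there is none, is the effect lost?

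We obtain four results.

1. A linear-time criterion characterizes the sets that work under all directions. One explicit set passes whenever any set does.
2. The effect can be identified when no set passes. We give a formula that does so.
3. Under four conditions on the graph, this formula is complete: where it does not apply, no function of the selected data identifies the effect.
4. Removing one of those conditions makes identification coNP-hard to decide. Checking a covariate set also becomes hard under a stricter reading of graphs with partly directed cycles.

## 2 Working example: Attrition from a job-training experiment

Training $D$ is randomized, and earnings $Y$ are recorded only for people who complete a follow-up survey ($S=1$). Completion depends on training and on attachment to the neighborhood, $U_1$. Earnings depend on training and on skill, $U_2$. We measure length of residence $X_1$ and schooling $X_2$, both influenced by family wealth $W$. We do not measure $U_1$, $U_2$ or $W$. Writing a line for an edge of unknown direction, the graph is

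$$D\to Y,\qquad D\to S\leftarrow U_1 - X_1\leftarrow W\to X_2 - U_2\to Y .$$

Selection opens the long path at $S$. If $X_i\to U_i$, we block the path by adjusting for $X_i$. If $U_i\to X_i$, we block it by leaving $X_i$ out. Every set therefore fails under some orientation.

| First line | Second line | The set that fails |
|---|---|---|
| $X_1\to U_1$ | $X_2\to U_2$ | $\emptyset$ |
| $U_1\to X_1$ | $X_2\to U_2$ | $\{X_1\}$ |
| $X_1\to U_1$ | $U_2\to X_2$ | $\{X_2\}$ |
| $U_1\to X_1$ | $U_2\to X_2$ | $\{X_1,X_2\}$ |

Only one set fails in each row, however. At least three of the four adjusted contrasts equal the effect among respondents, so their median identifies it. We never need to learn either direction.

## 3 Background

**Graphs and models.** Let $P$ be a finite graph of arrows and lines. Its nodes are measured or unmeasured, and the binary selection node $S$ counts as measured. A bidirected edge is replaced by an unmeasured common parent.

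Let $H$ be the directed graph obtained by replacing each line with two opposite arrows. We call $v$ a *possible child* of $u$ if $u\to v$ is in $H$. We say $u$ *reaches* $v$ if $H$ has a directed path from $u$ to $v$, possibly of length zero.

A drawn edge may be null. We therefore call any acyclic subgraph of $H$ a *compatible DAG*. A *compatible model* is a structural causal model on such a DAG, with independent background terms and $p(S=1)>0$.

We call $P$ a *chain graph* if no directed cycle of $H$ uses an arrow of $P$. In a chain graph every compatible DAG extends to an acyclic orientation of $P$: order the line-connected components topologically, then order each component consistently with the DAG. Our models are then exactly those of Rohde and Hazlett's Appendix B.8. For other graphs our class contains theirs, so our sufficiency results still apply. Section 4.4 treats the difference.

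**Targets.** Let $T$ be a set of measured nodes on which we intervene, with $Y,S\notin T$. A *covariate set* $Z$ consists of measured nodes outside $T\cup\{Y,S\}$. The adjustment formula is

$$p(Y_t\mid S=1)=\sum_z p(Y\mid T=t,Z=z,S=1)\,p(z\mid S=1).\tag{1}$$

Taking $T=\{D\}$ gives total effects. Taking $T=\{D,M\}$ gives effects that hold a mediator $M$ fixed.

To hold $S=1$ fixed as well, delete the arrows out of $S$ and point its lines into $S$. This loses nothing. Replacing $S$ by the constant 1 in the other equations changes no variable on the event $S=1$, and it turns $Y_{t,S=1}$ into $Y_t$. Conversely, every model for the modified graph is compatible with $P$ and has $Y_{t,S=1}=Y_t$.

## 4 Proposal

We first define a graph that displays the effects of selection under all directions at once. We use it to test a covariate set, and then to decide identification. Proofs are in Appendix A.

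### 4.1 Showing selection: link graphs

In the first two definitions below, directed paths may not enter $T$.

- $\mathrm{Med}$ is the set of nodes outside $T$ that are reached from $T$ and reach $Y$.
- $\mathrm{Forb}$ is the set of nodes reached from $\mathrm{Med}$.
- $A$ is the set of nodes that reach $T\cup\{Y,S\}$.
- $Z^*$ is the set of measured nodes in $A$ outside $\mathrm{Forb}\cup T\cup\{Y,S\}$.

**Definition 1 (Link graph, $G_Z^+$).** Let $G$ be a subgraph of $H$, and let $C=Z\cup\{S\}$.

1. Delete the arrows from $T$ into $\mathrm{Med}$.
2. Keep the nodes outside $C$ that have a directed path in $G$ to $T\cup\{Y\}\cup C$.
3. Join two kept nodes by an *edge* if a remaining arrow connects them.
4. Join two kept nodes by a *bridge through $c$* for each common child $c\in C$.

Edges and bridges are undirected, and both are called *links*.

### 4.2 A complete adjustment criterion

**Definition 2 (Direction-free adjustment criterion, DFAC).** A covariate set $Z$ satisfies DFAC if

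1. $Z\cup\{S\}$ is disjoint from $\mathrm{Forb}$, and
2. $H_Z^+$ has no path from $T$ to $Y$.

**Theorem 1 (Adjustment results).** *For any $P$, the following are equivalent.*

- *(criterion) $Z$ satisfies DFAC.*
- *(ignorability) $Y_t\perp\!\!\!\perp T\mid Z,S=1$ for all $t$ in every compatible model.*
- *(adjustment) Formula (1) holds for all $t$ in every compatible model with $p(T=t\mid Z,S=1)>0$.*

*If any set satisfies DFAC, then $Z^*$ does. Computing $Z^*$ and checking DFAC take linear time.*

Because the criterion is necessary, it certifies every covariate set that the three cases of the ISAC theorem certify. It also covers $Y_{d,m,S=1}$, a case that Rohde and Hazlett mention without proof.

### 4.3 Identification without a common adjustment set

Now let $T=\{D\}$, with $D$ binary and $Y$ bounded. Assume that $D$ reaches $Y$, since otherwise the effect is zero. The target is the selected-population average treatment effect,

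$$\mathrm{SPATE}=\mathbb E[Y_1-Y_0\mid S=1].$$

Write $\theta(Z)$ for the contrast of means given by the right side of (1). A compatible model is *admissible* if $0<p(D=1\mid Z^*,S=1)<1$ almost surely. The SPATE is *identified* if any two admissible models with the same law of the measured variables given $S=1$ have the same SPATE.

**Definition 3 (Switch distance, $\delta$).** A *switch* is a node $c\in Z^*$ whose only possible child in $A$ is an unmeasured node joined to $c$ by a line. That node is its *partner*.

In $H_{Z^*}^+$, a bridge through a switch costs 1 if one of its ends is the switch's partner. All other links cost 0. Let $\delta$ be the least cost of a path from $D$ to $Y$, or $\infty$ if there is none. If $S\in\mathrm{Forb}$, set $\delta=0$ instead.

A *zone* is a maximal set of nodes connected by links of cost 0. Let $K_D$ be the set of switches that have a bridge of cost 1 ending in the zone of $D$. Define $K_Y$ likewise. In the working example, $K_D=\{X_1\}$, $K_Y=\{X_2\}$ and $\delta=2$.

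Our converse uses four conditions.

- **(R1)** $P$ is a chain graph.
- **(R2)** No line ends at $D$.
- **(R3)** $Y$ is the only measured node in $\mathrm{Med}$.
- **(R4)** Each node of $Z^*$ with a line to an unmeasured node either has no other line or has an arrow of $P$ to a node of $A$.

**Theorem 2 (Identification results).** *The distance $\delta$ can be computed in linear time. For any $P$:*

*(a) A single covariate set recovers the SPATE in every admissible model if and only if $\delta=\infty$.*

*(b) If $\delta\ge2$, then in every admissible model*

$$\mathrm{SPATE}=\max_{I\subseteq K_D}\ \min_{J\subseteq K_Y}\ \theta\big(Z^*\setminus(I\cup J)\big).\tag{2}$$

*The same formula, applied to adjusted probabilities, identifies $p(Y_d\mid S=1)$.*

*(c) If $\delta\ge1$, every compatible DAG has a valid covariate set of its own.*

*Under (R1)–(R4):*

*(d) The SPATE is identified if and only if $\delta\ge2$. If $\delta=0$, identification fails even within a single compatible DAG.*

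Under (R1)–(R4) there are thus exactly four situations.

| Switch distance | What is possible |
|---|---|
| $\delta=0$ | Learning the directions may not suffice. |
| $\delta=1$ | Learning the directions would suffice, but the selected data alone do not. |
| $2\le\delta<\infty$ | Formula (2) identifies the effect, but no single adjustment does. |
| $\delta=\infty$ | Adjusting for $Z^*$ identifies the effect. |

The error in a plug-in estimate of (2) is at most the largest error among its inputs. Consistent adjustment estimators therefore give a consistent estimator. The number of inputs is $2^{|K_D|+|K_Y|}$.

### 4.4 Limits on further extensions

When $P$ is not a chain graph, Rohde and Hazlett discard every orientation that forms a cycle with the drawn arrows, even if one of those arrows could be null. DFAC is sufficient for this smaller class. The next result shows that no exact polynomial-time criterion exists for it unless $\mathsf P=\mathsf{NP}$. The same holds for identification without (R4).

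**Theorem 3 (Hardness results).**

*(a) It is coNP-complete to decide whether a given set yields ignorability under every acyclic orientation of $P$. This holds even when $Z=\emptyset$, $D$ is randomized and all nodes are measured.*

*(b) It is coNP-hard to decide whether the SPATE is identified in graphs satisfying (R1)–(R3).*

## 5 Discussion

### 5.1 Connections to existing work

For a known DAG, Theorem 1 amounts to the adjustment criterion of Shpitser et al. (2010) applied to $Z\cup\{S\}$, and we claim no novelty there. Deleting the first arrows of causal paths and adjusting for a canonical ancestral set follow van der Zander et al. (2019). Our bridges adapt those of Rohde and Hazlett (2022) and the moral graphs of Lauritzen et al. (1990). Mathur and Shpitser (2025) give rules for selected-sample effects. Abouei et al. (2024) give a sound algorithm for the related target $p(y\mid do(d),S=1)$. Both take the graph as known.

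Perković et al. (2017, 2018) give complete adjustment criteria for Markov equivalence classes and their refinements, without selection. Chen and Mooij (2026) give a complete identification algorithm for partial ancestral graphs under selection. The graphs within such a class agree on observable conditional independences. The orientations considered here need not agree, and those of the working example do not.

Ferreira and Assaad (2025) and Yvernes et al. (2025a) study separation in cyclic graphs that summarize families of DAGs. Lemma A.3 is an analogue of their completeness results. Yvernes et al. (2025b) distinguish identification across a family of graphs from identification by a common criterion. Theorem 2 determines exactly where the two part ways for adjustment under (R1)–(R4).

Several proof devices are borrowed. Medians of estimands, most of which are valid, are used with instruments (Han, 2008). Parity models come from Shpitser and Pearl (2006). Signing collider bias by a determinant appears in Nguyen et al. (2019). The reductions adapt paths with forbidden pairs (Gabow et al., 1976). To our knowledge, the switch distance, formula (2), its converse and Theorem 3 are new.

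### 5.2 Library of examples

Each graph below also contains $D\to Y$. The nodes $U$ and $W$ are unmeasured.

| Graph | $\delta$ | Conclusion |
|---|---|---|
| $D\to M\to Y$ and $M-S$ | 0 | Not identified (Lemma A.8). |
| $D\to S\leftarrow U-X\leftarrow W\to Y$ | 1 | Identified under each orientation, but not across them. |
| The preceding graph with $X\to Y$ added | 0 | $X$ is no longer a switch. Not identified. |
| Working example | 2 | Identified by (2). |
| $D\to S\leftarrow U-X_1-X_2\leftarrow W\to Y$ | $\infty$ | Adjust for $X_1$ and $X_2$. |

### 5.3 Lessons

- Testing $Z^*$ replaces the enumeration of compatible DAGs and covariate sets.
- The lack of a common adjustment set does not imply that the effect is unidentified.
- Finding a valid set for every orientation does not imply that the effect is identified.
- One switch on a biasing path is not enough. Two on every such path are.

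The converse in Theorem 2 does not cover lines at the treatment or measured mediators. With measured mediators it constrains only methods that ignore them.

It also allows some covariates to determine others, and we do not characterize identification under strict positivity. Strict positivity cannot restore uniformly consistent estimation, however. In the two finite models of Lemma A.8, replace each mechanism by a uniform draw with probability $\varepsilon$. As $\varepsilon\to0$, the two data laws merge while the effects stay apart.

## A Technical Appendix

### A.1 Definitions and cited results

Write $C=Z\cup\{S\}$ and $C^*=Z^*\cup\{S\}$. Every node counts as its own ancestor and descendant. A path in a DAG is *open* if its colliders are ancestors of $C$ and its other interior nodes lie outside $C$. A path from $T$ is *proper* if only its first node is in $T$.

**Fact 1** (Lauritzen et al., 1990). A DAG has an open path from $T$ to $Y$ if and only if a path avoiding $C$ joins them in the moral graph of the ancestors of $T\cup\{Y\}\cup C$. The moral graph joins adjacent nodes and parents of a common child.

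Parents of a child outside $C$ are already connected through that child. So for a compatible DAG $G$, the graph $G_Z^+$ joins $T$ to $Y$ exactly when $G$ has an open path after step 1 of Definition 1.

**Fact 2** (Shpitser et al., 2010, Theorem 4). Suppose that in a DAG no member of $C$ descends from a node outside $T$ on a proper causal path from $T$ to $Y$. Suppose also that no proper non-causal path from $T$ to $Y$ is open. Then $Y_t\perp\!\!\!\perp T\mid C$ in every model on the DAG.

In counterexamples, binary variables are *signs*, with values $\pm1$. A sign *with mean $m$* equals $s$ with probability $(1+ms)/2$, using fresh noise. A *fair* sign has mean 0.

### A.2 Lemmas

#### A.2.1 A common adjustment set

**Lemma A.1.** *If $C\cap\mathrm{Forb}=\emptyset$ and $H$ has an arrow from $\mathrm{Forb}$ into $T$, then $H_Z^+$ joins $T$ to $Y$ without bridges.*

*Proof.* Some $m\in\mathrm{Med}$ has a directed path through $\mathrm{Forb}$ to $T$ and another through $\mathrm{Med}$ to $Y$. All nodes on these paths are kept, and none of their arrows is deleted. ∎

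**Lemma A.2.** *Suppose $C\cap\mathrm{Forb}=\emptyset$ and $H$ has no arrow from $\mathrm{Forb}$ into $T$. If $G$ is a compatible DAG and $G_Z^+$ does not join $T$ to $Y$, then ignorability holds in every model on $G$.*

*Proof.* The set $\mathrm{Forb}$ is closed under taking children and misses $C$. This gives the first condition of Fact 2.

Suppose a proper non-causal path is open. If it began with an arrow into $\mathrm{Med}$, its first collider would lie in $\mathrm{Forb}$ and could not be an ancestor of $C$. So the path survives step 1 of Definition 1. The directed paths from its colliders to $C$ cannot enter $\mathrm{Med}$, so they survive too. Fact 1 then joins $T$ to $Y$ in $G_Z^+$, a contradiction. Fact 2 applies. ∎

**Lemma A.3.** *If $H_Z^+$ joins $T$ to $Y$, some compatible DAG has an open path from $T$ to $Y$ and no causal path from $T$ to $Y$.*

*Proof.* Take a subgraph $G$ of $H$ with the fewest arrows such that $G_Z^+$ joins $T$ to $Y$. It has no arrow from $T$ into $\mathrm{Med}$, none out of $C$, and none into a non-ancestor of $T\cup\{Y\}\cup C$. Deleting any such arrow would leave $G_Z^+$ unchanged. In particular, $G$ has no causal path from $T$ to $Y$.

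Suppose $G$ has a directed cycle. The cycle avoids $C$, and all its nodes are kept. Follow a directed path from the cycle to $T\cup\{Y\}\cup C$, and let $q$ be its last node on the cycle. Delete the cycle's arrow out of $q$.

The kept nodes are unchanged, because any directed path that used this arrow can be diverted at $q$. No bridge is lost, because the arrow's head is outside $C$. The arrow's two ends remain connected around the cycle. This contradicts minimality. So $G$ is acyclic, and Fact 1 gives the open path. ∎

**Lemma A.4.** *If $Z$ fails DFAC, then (1) gives the wrong contrast for some $D\in T$ in some compatible binary model. In this model every value of $T$ has positive probability given all other variables.*

*Proof.* In both cases below, nodes not mentioned are independent fair signs.

*Condition 1 fails.* There is an arrow $D\to v$, with $D\in T$, such that $v$ reaches both $Y$ and some $c\in C$ without entering $T$. Take a directed tree out of $v$ that contains both and avoids $T$. Let $v=DN$, where the background sign $N$ has mean $1/2$, and let the rest of the tree copy $v$.

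Then $Y=c$, so the adjusted contrast is 0. The unit-level effect is $2N$. Since $D$ is fair, $N$ is independent of $v$ and of $S$. The true contrast is therefore 1.

*Condition 2 fails.* In the DAG of Lemma A.3, choose an open path with the fewest colliders, and then the shortest such path. It is proper. Call its first node $D$. For each collider, choose a directed path that stops on first meeting $C$, and call it a *tail*.

The tails avoid $T$, meet the path only at their own colliders, and are pairwise disjoint. This is a standard argument (Geiger and Pearl, 1990), since each alternative gives an open path with fewer colliders:

- If a tail meets a new node of $T$ before returning to the path, start the path there.
- If a tail from $c$ first returns to the path at $x$, substitute it for the segment between $c$ and $x$. Then $c$ stops being a collider. If $x$ becomes one, acyclicity forces another collider inside the removed segment.
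- If two tails meet, route the path through their first meeting point. This replaces at least two colliders by one.

Use only the arrows of the path and its tails. Roots are fair, a node with one parent $x$ has mean $x/2$, and a collider with parents $x,x'$ has mean $(x+x')/4$. The end of that collider's tail then has conditional mean $b(x+x')$, for some $0<b\le1/4$.

Fix the values of $C$. The $2\times2$ table of $(D,Y)$ is proportional to a product of matrices indexed by successive non-colliders $x,x'$ on the path. Each factor is either $1+xx'/2$, with determinant 2, or $1\pm b(x+x')$, with determinant $-4b^2$. So the association of $D$ and $Y$ has the same nonzero sign in every stratum. The adjusted contrast is nonzero, while the effect is zero. ∎

**Lemma A.5.** *If $Z$ satisfies DFAC, so does $Z^*$.*

*Proof.* Condition 1 is immediate. The nodes of $H_{Z^*}^+$ are $A\setminus C^*$. Since $Z\cap A\subseteq Z^*$, they are also nodes of $H_Z^+$. A bridge through $c\in C^*$ remains a bridge if $c\in C$, and becomes two edges through $c$ otherwise. So any connection in $H_{Z^*}^+$ persists in $H_Z^+$. ∎

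#### A.2.2 Using the switches

**Lemma A.6.** *Suppose $\delta\ge1$ and $G$ is a compatible DAG. Let $I_0$ be the set of switches in $K_D$ that have no arrow to their partner in $G$. For any set $J$ of switches disjoint from $K_D$, the set $Z=Z^*\setminus(I_0\cup J)$ yields ignorability in every model on $G$. The same holds with $K_Y$ in place of $K_D$.*

*Proof.* We have $S\notin\mathrm{Forb}$, and Lemma A.1 excludes arrows from $\mathrm{Forb}$ into $D$. By Lemma A.2, it suffices to rule out a path from $D$ to $Y$ in $G_Z^+$.

Suppose there is one. Its nodes lie in $A$. It avoids $I_0$, because those switches have no child in $A$ in $G$ and so are not kept.

Suppose it visits some $c\in J$. The only possible child of $c$ in $A$ is unmeasured, so $c$ is not an end of a bridge. Both neighbors of $c$ on the path are therefore possible parents of $c$. Neither is a switch, since $c$ is measured. Replace the visit by the bridge through $c$.

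After these replacements we have a path in $H_{Z^*}^+$. It uses no bridge through $I_0$. It uses no bridge of cost 1 through $K_D\setminus I_0$, because in $G$ those switches are parents of their partners. Hence it cannot leave the zone of $D$. That zone does not contain $Y$, since $\delta\ge1$. The argument for $K_Y$ is the same. ∎

#### A.2.3 Failure of identification

**Lemma A.7.** *Assume (R1)–(R4), $S\notin\mathrm{Forb}$ and $\delta\le1$. There are a compatible DAG $G^\circ$ and a path $D=u_0,u_1,\dots,u_k$ in $H_{Z^*}^+$, with $k\ge1$ and cost at most $\delta$, such that:*

1. *$u_1,\dots,u_k$ are unmeasured and outside $\mathrm{Forb}$;*
2. *in $G^\circ$, every node of $A$ is an ancestor of $D$, $Y$ or $S$;*
3. *in $G^\circ$, both $D$ and $u_k$ have directed paths to $Y$ through $\mathrm{Med}$;*
4. *in $G^\circ$, each switch points to its partner, and each cost-0 link of the path is present, either as an arrow in some direction or as the two arrows of its bridge.*

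*Proof.* Take a cheapest path from $D$ to $Y$. Let $f$ be its first node in $\mathrm{Forb}$, and let $u_0,\dots,u_k$ be the nodes before $f$.

By (R1) and (R2), $D$ lies on no cycle of $H$. So $\mathrm{Forb}$ reaches neither $D$ nor $S$, and $f\in A$ implies $f\in\mathrm{Med}$. Every possible child of $f$ is in $\mathrm{Forb}$. Hence the link from $u_k$ to $f$ is an arrow $u_k\to f$ of $P$. Such arrows from $D$ were deleted, so $k\ge1$. Property 1 follows from the definition of $Z^*$.

Call a node of $A$ an *exit* if it is $D$, $Y$ or $S$, or has an arrow of $P$ to a node of $A$. Every line-connected component in $A$ contains an exit. Order each such component by decreasing distance along lines to its exits, breaking ties with unmeasured nodes first. Orient its lines forward. Together with the arrows of $P$, this gives $G^\circ$, which is acyclic by (R1).

Every node of $A$ other than $D,Y,S$ has a child in $A$, which gives property 2. Both $D$ and $u_k$ have arrows into $\mathrm{Med}$, which gives property 3.

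A switch is not an exit and has only one line, so it points to its partner. By (R4), any other node of $C^*$ with a line to an unmeasured node is a measured exit, so that line points into it. With (R2), this gives property 4. ∎

**Lemma A.8.** *Suppose that $S\in\mathrm{Forb}$, or that (R1)–(R4) hold and $\delta\le1$. Then two admissible models with finite ranges have the same selected data law and different SPATEs. If $\delta=0$, they share a DAG.*

*Proof.* First let $S\in\mathrm{Forb}$. Use the tree from Lemma A.4 with $c=S$. Give $D$ mean $1/2$, and let $N$ be fair. Set $v=DN$ in one model and $v=N$ in the other. The joint laws of the nodes agree. On $S=1$ the first model has $N=D$, so the SPATEs are 1 and 0.

Otherwise use Lemma A.7. Link $i$ joins $u_i$ and $u_{i+1}$. Its *meeting node* is the head of its arrow in $G^\circ$, or the common child if it is a bridge. If some link has cost 1, call it link $j$ and call its switch $c$.

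Say the path is *inward* if link 0 is an arrow $u_1\to D$. Otherwise it is *outward*, and $D$ is a parent of the meeting node of link 0.

*Step 1: messages.* Each $u_i$ with $i\ge1$ holds a sign $r_i$, which is fair unless stated otherwise. On an inward path, put $r_0=r_1$. On an outward path, the meeting node of link 0 draws a sign $r_0$ given $D$ and does not record it.

For every link $i$, except link $j$ and an inward link 0, the meeting node computes the *message* $r_ir_{i+1}$. The message is copied along a fixed directed path of $G^\circ$. It stops on first meeting $D$, $Y$, $S$ or $c$. Nodes other than $D,Y,S$ hold tuples, so they can record several messages. Unused nodes are constant.

The values $D$ and $r_k$ are also copied to $Y$, through nodes that are unmeasured by (R3). If there is a switch, $c$ records one further sign $\sigma$. The measured variables are thus fixed functions of the messages, $\sigma$, $D$ and $Y$.

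Set $S=1$ exactly when every message stopping at $S$ equals 1. Let $\mu$ be the product of the messages stopping at $D$, and put

$$L=r_0\mu,\qquad R=r_k\cdot(\text{product of the messages stopping at }Y).$$

The node $Y$ can read $D$ and $R$. The node $D$ can read $\mu$, and on an inward path it can also read $L$.

Intervening on $D$ does not change $R$. Indeed, $u_k$ and the meeting nodes of messages stopping at $Y$ lie outside $\mathrm{Med}$ and reach $Y$ without passing through $D$. So $D$ does not reach them.

*Step 2: change of variables.* Without a switch, the product of all messages is $r_0r_k$, so $L=R$ on $S=1$. The signs $r_i$ correspond bijectively to the messages together with $R$.

With a switch, define:

- $x$ as $r_j$ times the messages from links $i<j$ that stop at $c$;
- $y$ as $r_{j+1}$ times the messages from links $i>j$ that stop at $c$;
- $\nu$ as the product of the messages with $i<j$ that stop at $Y$ and those with $i>j$ that stop at $D$.

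Multiplying the messages on each side of link $j$ gives $L=x\nu$ and $R=y\nu$ on $S=1$. The signs $r_i$ correspond bijectively to the messages together with $(L,R)$. Put $s=\sigma\nu$. Since $\nu$ is a function of the messages, we may compare data laws using $s$ in place of $\sigma$.

*Step 3: two mechanisms for the switch.* In the *collider* mechanism, reverse the arrow from $c$ to its partner. The graph stays acyclic, because $c$ then has no child in $A$. Give $\sigma$ mean $(x+y)/2$.

In the *chain* mechanism with parameter $\rho$, keep $G^\circ$. The node $c$ can compute whichever of $x,y$ lies on the side away from its partner. It draws $\sigma$ with mean $\rho$ times that value. The partner then draws the other of $x,y$ with mean $\rho\sigma$, and sets its own $r_i$ accordingly from the messages recorded at $c$.

On $S=1$, these mechanisms contribute factors proportional to

$$1+\tfrac12s(L+R)\qquad\text{and}\qquad(1+\rho sL)(1+\rho sR),$$

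respectively. Fair signs contribute constants. By Step 2, the selected joint law is proportional to this factor, if there is a switch, times the mechanisms for $D$, $Y$ and, on an outward path, $r_0$.

*Step 4: inward paths.* Without a switch, give $D$ mean $L/2$. Let $Y=R$ in model 1, and give $Y$ mean $D/2$ in model 2. Both data laws are proportional to $1+DY/2$. The SPATEs are 0 and 1.

With a switch, model 1 uses the collider, gives $D$ mean $L/2$, and sets $Y=R$. Model 2 uses the chain with $\rho=1$, so that $L=R=s$. It gives $D$ mean $L/4$ and $Y$ mean $(8R-2D)/15$. Summing over $L$ in model 1, the two data laws are proportional to the two sides of the identity

$$1+\frac{sD}{4}+\frac{sY}{2}=\Big(1+\frac{sD}{4}\Big)\Big(1+Y\,\frac{8s-2D}{15}\Big).$$

The SPATEs are 0 and $-4/15$.

*Step 5: outward paths.* Give $D$ mean $\mu/2$. If $D=1$, let $r_0$ be fair and let $Y=R$. If $D=-1$, let $r_0$ equal a constant $\eta$ and let $Y=-1$.

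Without a switch,take $\eta=1$ in model 1 and $\eta=-1$ in model 2. With a switch, take $\eta=1$, and use the collider in model 1 and the chain with $\rho=1/2$ in model 2.

Given $S=1$, in all these models the messages not stopping at $S$ are independent and fair, and $D$ has mean $\mu/2$ given them. Now condition on the messages and $D$.

- Without a switch, $Y$ is fair when $D=1$ and constant when $D=-1$.
- With a switch, $(s,Y)$ has law $(1+sY/2)/4$ when $D=1$. When $D=-1$, $Y$ is constant and $s$ has mean $\mu/2$.

So the data laws agree within each pair of models. The outcome under control is constant. The outcome under treatment is $R$, and

$$\mathbb E[R\mid S=1]=\gamma\,\mathbb E\big[\mu\,\mathbf 1\{D=-1\}\mid S=1\big]=\gamma\Big(\tfrac12\mathbb E[\mu\mid S=1]-\tfrac14\Big).$$

Here $\gamma=\eta$ without a switch, $\gamma=0$ for the collider, and $\gamma=1/4$ for the chain. The mean of $\mu$ is 1 if no message stops at $D$, and 0 otherwise. The last factor is therefore nonzero, and the SPATEs differ.

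In every case both values of $D$ have positive probability given the messages, $s$ and $S=1$. So the models are admissible. Without a switch, both use $G^\circ$. ∎

### A.3 Theorems

**Proof of Theorem 1.** For each compatible DAG $G$, the graph $G_Z^+$ is a subgraph of $H_Z^+$. So Lemmas A.1 and A.2 show that DFAC implies ignorability. Ignorability and consistency give (1). Lemma A.4 shows that (1) implies DFAC, and Lemma A.5 gives the claim about $Z^*$.

All sets are found by graph search. To search the link graph in linear time, treat each $c\in C$ as a hub joining its kept parents. ∎

**Proof of Theorem 2.** To compute $\delta$, use the same hubs, with cost 1 between a switch's hub and its partner. Shortest paths with costs 0 and 1 take linear time.

We have $\delta=\infty$ exactly when $Z^*$ satisfies DFAC. So (a) follows from Theorem 1 and Lemma A.4. Part (c) is Lemma A.6 with $J=\emptyset$.

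For (b), the kept parents of a switch other than its partner all lie in one zone. The cost-1 bridges of a switch therefore touch at most two zones, and they connect those zones. So $\delta\ge2$ makes $K_D$ and $K_Y$ disjoint.

Form the matrix with entries $\theta(Z^*\setminus(I\cup J))$. Admissibility makes every entry well defined. Apply Lemma A.6 twice to the true DAG. One row and one column of the matrix consist entirely of the SPATE. The row shows that the max–min is at least the SPATE, and the column shows that it is at most the SPATE. The same argument applies to adjusted probabilities.

Part (d) follows from (b) and Lemma A.8. ∎

**Proof of Theorem 3(a).** An orientation that fails DFAC certifies a negative answer, so the problem is in coNP. Given a 3-CNF formula, arrange nodes in the following successive layers:

- $\{Y\}$;
- a layer $\{x,\bar x\}$ for each variable;
- a single buffer node;
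- a layer for each clause, with one node for each occurrence of a literal in it;
- $\{S\}$.

Join all nodes in consecutive layers by lines. Draw an arrow from each occurrence of a literal $\ell$ to the variable node $\bar\ell$, and add $D\to Y$. The only neighbor of $D$ is $Y$. So by Theorem 1, the empty set fails in an orientation exactly when $Y$ is an ancestor of $S$.

Suppose the formula is satisfiable. Take the path from $Y$ to $S$ through the true literals, the buffer and one true occurrence per clause. List $D$ and the unused occurrences first, then this path, and then the false variable nodes. All arrows point forward. Orienting the lines forward makes $Y$ an ancestor of $S$.

Conversely, a directed path from $Y$ to $S$ advances by at most one layer per step. It therefore first visits the layers in order. Those first visits choose an assignment and one occurrence per clause. A false chosen occurrence would have an arrow to an earlier node on the path, creating a cycle. So the assignment satisfies the formula. ∎

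**Proof of Theorem 3(b).** Take a 3-CNF formula. After repeatedly deleting clauses with pure literals, we may assume that every occurrence is contradicted by some other occurrence.

Build an undirected network with one stage per clause, in series. A stage has one parallel branch for each of its occurrences. The branch for $o$ is a path with one edge for each occurrence $o'$ that contradicts $o$. Pair this edge with the edge for $o$ on the branch for $o'$. The formula is satisfiable exactly when some path across the network uses at most one edge of each pair.

Place two copies of this network in series, and make their vertices unmeasured roots. Draw an arrow from the first vertex to $D$, an arrow from the last vertex to $Y$, and $D\to Y$. Replace each network edge $vw$ by new nodes

$$v\to c-u\to e\leftarrow w,\qquad e\to S,$$

with $c,e$ measured and $u$ unmeasured. For paired edges with nodes $c,u$ and $c',u'$, add measured nodes $b,b'$ and lines $c-b-u'$ and $c'-b'-u$. The lines form disjoint hexagons, and (R1)–(R3) hold.

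In an orientation, call a network edge *active* if $u\to c$ and $c$ is an ancestor of $S$. This is equivalent to $u\to c\to b\to u'$. Either edge of a pair can be made active. Both cannot, since that would make the hexagon a directed cycle.

Suppose the formula is satisfiable. Then some orientation has an active path across both copies. That DAG has $\delta=0$, so Lemma A.8 shows that the SPATE is not identified.

Suppose it is unsatisfiable. By (R1), any compatible model is a model on some orientation $G$. Choose either copy. Let $Z$ contain exactly the covariates in that copy that are ancestors of $S$ in $G$, together with any covariates from the other copy.

In $G_Z^+$, the chosen copy retains only its roots and its nodes $u$. Its links are the bridges between $u$ and $w$ and, for active edges only, those between $v$ and $u$. No bridge through $S$ enters this copy, because all its nodes $e$ lie in $Z$. No path of active edges crosses the copy, so $D$ and $Y$ are disconnected. Lemma A.2 gives ignorability.

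Index a matrix of adjusted contrasts by the covariates chosen from the first copy and from the second. One row and one column consist entirely of the SPATE, so the max–min identifies it. Thus the SPATE is identified exactly when the formula is unsatisfiable. ∎
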